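\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal F}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\TV}{\mathrm{TV}}

\title{Covariance Eigenvalues without Coordinates:\\
Invariance and Minimax Rates for Gaussian Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
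The eigenvalues of a covariance operator survive every reparametrisation of
the domain. We ask whether they can be estimated by a procedure with the same
invariance. In dimension two or more, such a procedure cannot use the
measurement locations at all. Nevertheless, for $n$ centred Gaussian
trajectories, each measured with noise at $m$ unrecorded random locations, the
leading simple eigenvalues can be estimated with mean squared error $O(1/n)$
once $m\ge\log^2n$. No smoothness, rank or dimension bound is needed. When
$m\sim\alpha\log n/\log\log n$, the minimax risk is
$n^{-\min(1,2\alpha)+o(1)}$. For the entire spectrum, without spectral gaps,
the minimax squared $\ell^2$ risk is of order $\min(m,\log n)^{-3}$, up to a
factor $(\log\log n)^3$ in an intermediate range of $m$. The lower bounds also
apply to estimators that know the locations. The main tool is a reflection
inequality by which the Laplace transform of a Gaussian quadratic form controls
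its Fredholm determinant on the negative axis, with no loss in rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a parameter does not depend on a choice of coordinates, one may hope to
estimate it without making that choice. The principal component variances of a
random function are parameters of this kind. The usual way to estimate them,
however, is to smooth a covariance surface and diagonalise it, and smoothing
depends on which locations are regarded as close.

We consider discretely observed functional data
\begin{equation}
\label{eq:model}
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},
\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
with locations $T_{ij}$ drawn from a law $\mu$ on a domain $E$. Nemb\'e
\cite{Nembe} points out that a reparametrisation conjugates the covariance
operator by a unitary map, and so preserves its eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$, whereas the local-linear covariance smoother
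commutes only with affine maps. This suggests a question about all estimators.

\begin{quote}
\emph{How accurately can the eigenvalues be estimated by a procedure that is
unchanged by every reparametrisation of the domain?}
\end{quote}

The requirement is severe. On a connected manifold of dimension at least two,
any configuration of distinct locations can be moved to any other. An
equivariant estimate of the covariance surface is then constant, and an
invariant estimate of the eigenvalues depends on the values $Y_{ij}$ alone. It
knows which subject produced each value and has no information on where the
value was measured. For centred Gaussian processes, this is enough to attain
the parametric rate.

\subsection*{Main result: the spectrum can be estimated without locations}

Let $\Theta$ be the class of centred Gaussian models with a continuous
covariance and $\operatorname{Var}(Y_{ij}\mid T_{ij})\le1$; see
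Assumption~\ref{ass:main}. Fix $J\ge1$ and $0<\gamma\le\frac12(J+1)^{-2}$, and
let $\Theta_{J,\gamma}$ be the subclass on which
$\lambda_j-\lambda_{j+1}\ge\gamma$ for $j\le J$. Put
\[
\Risk_J=\inf_{\hat\lambda}\sup_{\Theta_{J,\gamma}}
\EE\sum_{j\le J}(\hat\lambda_j-\lambda_j)^2,
\qquad
\Risk_\infty=\inf_{\hat\lambda}\sup_{\Theta}
\EE\sum_{j\ge1}(\hat\lambda_j-\lambda_j)^2 .
\]
The infima run over all estimators, including those that use $\mu$ and the
$T_{ij}$. Finally let
\[
k_n=\max\{k\in\mathbb N:k^{2k}\le n\}\sim\frac{\log n}{2\log\log n},
\qquad K=\min(m,k_n).
\]

\begin{theorem}[Minimax rates without coordinates]
\label{thm:main}
Let $n\ge3$ and $m\ge2$. The following bounds hold, and every upper bound is
attained by a function of the values $Y_{ij}$ alone.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \emph{Parametric rate.} If $m\ge\log^2n$, then
\[
\boxed{\Risk_J\asymp n^{-1}.}
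\]
\item \emph{Sparse-to-dense transition.} For all $m$,
\[
c\{n^{-1}+(c/m)^{2m}\}\le\Risk_J\le B^K\{n^{-1}+m^{-2m}\}.
\]
In particular, if $m\sim\alpha\log n/\log\log n$ with $\alpha>0$, then
\[
\boxed{\Risk_J=n^{-\min(1,2\alpha)+o(1)}.}
\]
\item \emph{The entire spectrum.} For all $m$,
$\min(m,\log n)^{-3}\lesssim\Risk_\infty\lesssim K^{-3}$. If $m\le k_n$ or
$m\ge\log^2n$, then
\[
\boxed{\Risk_\infty\asymp\min(m,\log n)^{-3}.}
\]
\end{enumerate}
The positive constants in \textup{(i)} and \textup{(ii)} depend only on $J$ and
$\gamma$. Those in \textup{(iii)} are absolute.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:rootn}, Theorem~\ref{thm:few} and
Corollary~\ref{cor:whole}. The lower bounds are Theorem~\ref{thm:lower}.
\end{proof}

Products of squared values from one subject are unbiased for powers of
$Q=\|X\|_{L^2(\mu)}^2+\sigma^2$, where $\sigma^2$ is the noise variance. The
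Laplace transform $\EE e^{-zQ/2}$ equals $F(z)^{-1/2}$ for an entire function
$F$ with zeros $-1/\lambda_j$. The difficulty is that the transform is well
estimated only in the right half-plane, while the zeros lie in the left one.
Analytic continuation normally costs a power of $n$. We show that here it costs
only a constant factor.

\paragraph{Consequences.}
In the regimes where the bounds match, recording the locations does not improve
the worst-case rate. The whole spectrum is uniformly consistently estimable as
$n\to\infty$ if and only if $m\to\infty$, however slowly. The upper bounds apply
equally when the locations have been lost or withheld, and when $E$ and $\mu$
are unknown.

\paragraph{Relation to sparse FDA.}
Hall, M\"uller and Wang \cite{HMW} obtain root-$n$ eigenvalue estimates from a
bounded number of measurements per subject. They use recorded times on an
interval and a smooth covariance. For approximation classes of order $r$, Yan
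and Yao \cite{YanYao} show that the covariance itself reaches the parametric
rate at $m\asymp n^{1/(2r)}$. Passing from a Hilbert--Schmidt bound to
eigenvalues by Weyl's inequality, as in \cite{Nembe}, therefore needs
polynomially many measurements to give that rate. Minimax bounds for
eigenelements of H\"older kernels observed on a common grid are given in
\cite{BPRR}. Theorem~\ref{thm:main} uses Gaussianity in place of both smoothness
and locations.

\paragraph{Organization.}
Section~\ref{sec:framework} describes invariant procedures and introduces $F$.
Sections~\ref{sec:rootn} and \ref{sec:few} treat the leading eigenvalues, and
Section~\ref{sec:whole} the entire spectrum. Section~\ref{sec:lower} contains
the lower bounds.

\paragraph{Scope.}
Eigenvalues are defined relative to the design law $\mu$. Neither Gaussianity
nor centring can simply be dropped (Remark~\ref{rem:assumptions}). Our
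estimators minimise a distance, and we make no claim about their computational
cost. The constants in (i) and (ii) grow rapidly as $\gamma\to0$.

\section{Invariant procedures and the Fredholm determinant}
\label{sec:framework}

Let $E$ be a compact metric space and $\mu$ a non-atomic Borel probability
measure on $E$. The covariance operator acts on $L^2(E,\mu)$, and finite lists of
eigenvalues are padded with zeros. Implied constants are absolute unless a
subscript indicates otherwise.

\begin{assumption}
\label{ass:main}
In \eqref{eq:model}, all the $X_i$, $T_{ij}$ and $\varepsilon_{ij}$ are
independent, and:
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=*]
\item the $X_i$ are copies of a measurable centred Gaussian process with an
unknown continuous covariance $C$;
\item $T_{ij}\sim\mu$ and $\varepsilon_{ij}\sim N(0,\sigma^2)$, with
$\sigma^2\ge0$ unknown;
\item $C(t,t)+\sigma^2\le1$ for all $t\in E$.
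\end{enumerate}
\end{assumption}

\subsection{Invariance removes the locations}

Write $T=(T_{ij})$ and $Y=(Y_{ij})$. The locations are almost surely distinct,
and we consider only such arrays $T$.

\begin{proposition}[Invariant and equivariant statistics]
\label{prop:invariant}
Let $E$ be a closed connected oriented manifold of dimension at least two, and
let $\mu$ be given by a volume form. Let $\psi$ range over the $\mu$-preserving
diffeomorphisms of $E$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item A statistic satisfies $S(\psi T,Y)=S(T,Y)$ identically if and only if it
does not depend on $T$.
\item If $\hat C(\psi s,\psi t;\psi T,Y)=\hat C(s,t;T,Y)$ identically, then the
surface $\hat C(\cdot,\cdot\,;T,Y)$ is almost everywhere constant.
\end{enumerate}
\end{proposition}

\begin{proof}
For every $N$, these diffeomorphisms act transitively on ordered $N$-tuples of
distinct points \cite{Boothby}. Apply this to $T$ for (i), and to $(s,t,T)$ for
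(ii).
\end{proof}

A function of $Y$ alone is invariant under every reparametrisation of every
domain. The proof of Theorem~\ref{thm:main} uses no manifold structure.

\subsection{The determinant}

Given $X_i$, the variables $Y_{i1}^2,\dots,Y_{im}^2$ are i.i.d.\ with mean
$Q_i=\int X_i^2\,d\mu+\sigma^2$. By the Karhunen--Lo\`eve expansion, $Q_i$ has
the law of $Q=\sigma^2+\sum_j\lambda_j\xi_j^2$, with independent standard normal
$\xi_j$. Hence, for $\operatorname{Re}z>-1$,
\begin{equation}
\label{eq:F}
L_F(z):=\EE e^{-zQ/2}=F(z)^{-1/2},
\qquad F(z):=e^{\sigma^2z}\prod_{j\ge1}(1+\lambda_jz).
\end{equation}
Let $\cF$ be the set of all such $F$ with $\lambda_1\ge\lambda_2\ge\dots\ge0$,
$\sigma^2\ge0$ and $\sigma^2+\sum_j\lambda_j\le1$. Write $\lambda(F)$ for the
sequence $(\lambda_j)$. The true determinant belongs to $\cF$ by (G3).

The $k$th Taylor coefficient of any $F\in\cF$ lies in $[0,1/k!]$. Thus, for
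$F,G\in\cF$,
\begin{equation}
\label{eq:growth}
|F(z)|\le e^{|z|},\qquad |F(z)-G(z)|\le e^{|z|}.
\end{equation}
On $\operatorname{Re}z\ge0$ we have $|F|\ge1$ and $|L_F|\le1$. On
$\operatorname{Re}z>-1$,
\begin{equation}
\label{eq:difference}
F-G=FG\,(L_G+L_F)(L_G-L_F).
\end{equation}

We give $\cF$ the topology of $(F'(0),\lambda(F))\in\RR\times\ell^2$. It is
compact, since $\lambda_j\le1/j$ and the constraints
$\sum_j\lambda_j\le F'(0)\le1$ are closed. The formula
$F(z)=e^{F'(0)z}\prod_j(1+\lambda_jz)e^{-\lambda_jz}$ shows that $F$ and $L_F$
depend continuously on this parameter, locally uniformly in $z$. A
\emph{near-minimiser} of a continuous criterion on $\cF$ means the first member
of a fixed dense sequence that comes within $1/n$ of the infimum. This
convention makes our estimators measurable. Note also that
$\|\lambda(F)-\lambda(G)\|_2^2\le2$ throughout $\cF$.

\begin{lemma}[Stability of simple zeros]
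\label{lem:simple}
Let $F,G\in\cF$, and suppose that $\lambda_j(F)-\lambda_{j+1}(F)\ge\gamma$ for
$j\le J$. Then
\[
\max_{j\le J}|\lambda_j(F)-\lambda_j(G)|\lesssim_\gamma
\epsilon:=\sup_{1\le x\le2/\gamma}|F(-x)-G(-x)|.
\]
\end{lemma}

\begin{proof}
Members of $\cF$ that agree on an interval are equal. By compactness there is
$\epsilon_0(\gamma)>0$ such that $\epsilon\le\epsilon_0$ implies
$\|\lambda(F)-\lambda(G)\|_2\le\gamma/2$. The claim is trivial when
$\epsilon>\epsilon_0$, so assume $\epsilon\le\epsilon_0$.

Fix $j\le J$, write $\lambda_k=\lambda_k(F)$, and let
$x=1/\lambda_j(G)\in[1,2/\gamma]$. Since $G(-x)=0$,
\[
\epsilon\ge|F(-x)|
=x\,|\lambda_j(G)-\lambda_j|\;e^{-\sigma^2x}\prod_{k\ne j}|1-x\lambda_k|.
\]
Each factor of the product is at least $\gamma/2$, and at most $2x$ factors have
$x\lambda_k>1/2$. The remaining factors, together with $e^{-\sigma^2x}$, have
product at least $e^{-2x}$. Therefore
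$|\lambda_j(G)-\lambda_j|\le(2e/\gamma)^{4/\gamma}\epsilon$.
\end{proof}

\section{Reflection and the parametric rate}
\label{sec:rootn}

For $R>1$, let $D=\{z:|z-R|<R\}$, and let $\omega_a$ be the harmonic measure on
$\partial D$ seen from $a\in D$. We first show that $L_F$ on $\partial D$
controls $F$ on the negative axis. We then estimate $L_F$ on $\partial D$.

\subsection{The reflection inequality}

\begin{theorem}[Reflection inequality]
\label{thm:reflection}
Let $F,G\in\cF$ and $0<x\le2R$, and put $x^*=Rx/(R+x)$. Then
\[
\boxed{|F(-x)-G(-x)|\le
e^{8x}\Bigl\{e^{-2R}+2\int|L_F-L_G|\,d\omega_{x^*}\Bigr\}.}
\]
\end{theorem}

\begin{proof}
Let $h$ be the harmonic extension to $D$ of the continuous boundary function
$\log(e^{-2R}+2|L_F-L_G|)$. Then $h\ge-2R$. Let
$\iota(z)=R+R^2/(\bar z-R)$ be the inversion in $\partial D$. Since $FG$ has no
zeros on $\bar D$, the function
\[
H(z)=\log|(FG)(\iota(z))|+h(\iota(z))+6R\log\frac{|z-R|}{R}
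\]
is harmonic on the annulus $R<|z-R|<3R$ and continuous on its closure.

On the inner circle $\iota(z)=z$, and \eqref{eq:difference} gives
$\log|F-G|\le H$. On the outer circle $|z|\le4R$, so \eqref{eq:growth} and the
bound $|FG|\ge1$ on $\bar D$ give
\[
\log|F-G|\le4R\le-2R+6R\log3\le H .
\]
Because $\log|F-G|$ is subharmonic, $\log|F-G|\le H$ on the closed annulus.

Take $z=-x$, for which $\iota(z)=x^*\le x$. The first term of $H$ is at most
$2x$ and the third is at most $6x$. By Jensen's inequality, $e^{h(x^*)}$ is at
most the expression in braces.
\end{proof}

\begin{remark}[Weights of a chi-square series]
Let $Q_F$ and $Q_G$ be the variables associated with $F$ and $G$ in
\eqref{eq:F}. On the right half-plane, $|L_F-L_G|\le2\,\TV(Q_F,Q_G)$. Letting
$R\to\infty$, we obtain under the gap condition of Lemma~\ref{lem:simple}
\[
\max_{j\le J}|\lambda_j(F)-\lambda_j(G)|\lesssim_\gamma\TV(Q_F,Q_G).
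\]
The separated leading weights are thus Lipschitz functions of the law,
uniformly over the infinitely many remaining weights.
\end{remark}

\subsection{A bounded estimator of the Laplace transform}

From now on $R=\frac14\log n$, so that $e^{-2R}=n^{-1/2}$. We may assume $R>1$,
since the upper bounds are trivial for bounded $n$.

\begin{definition}[Laplace estimator]
\label{def:laplace}
Put $\tau=m/2$ and $Z_{ij}=\frac12\min(Y_{ij}^2,4\log n)$, and let
\[
\hat L(z)=\frac1n\sum_{i=1}^n\sum_{k=0}^m e^{-\tau}\frac{\tau^k}{k!}
\prod_{j=1}^k\Bigl(1-\frac{zZ_{ij}}\tau\Bigr).
\]
Let $\hat F$ be a near-minimiser of $G\mapsto\int|L_G-\hat L|\,d\omega_1$. The
\emph{Laplace estimator} of the spectrum is $\lambda(\hat F)$.
\end{definition}

The inner sum is a derandomised and truncated form of the Poisson estimator of
an exponential \cite{BPRF}. The definition involves neither $J$ nor $\gamma$.

\begin{lemma}[Error on the circle]
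\label{lem:circle}
If $m\ge\log^2n$, then $\delta:=\int|L_{\hat F}-L_F|\,d\omega_1$ satisfies
$\EE\delta^2\lesssim1/n$, uniformly over $\Theta$.
\end{lemma}

\begin{proof}
Let $z\in\bar D$ and $0\le y\le2\log n$. Then $\theta=Ry/\tau$ lies in $[0,1]$,
so
\[
|1-zy/\tau|=|(1-\theta)+\theta(1-z/R)|\le1 .
\]
Each subject therefore contributes a term of modulus at most one to the average
$\hat L(z)$, which has variance at most $1/n$.

Let $q_i=\EE(Z_{i1}\mid X_i)\in[0,2\log n]$. Given $X_i$, the $i$th term has
mean
\[
\sum_{k\le m}e^{-\tau}\frac{\tau^k}{k!}\Bigl(1-\frac{zq_i}\tau\Bigr)^k .
\]
The full series equals $e^{-zq_i}$, and the omitted part has modulus at most
$\PP\{\mathrm{Poisson}(\tau)>m\}\le(e/4)^{m/2}$. Next,
$|e^{-zq_i}-e^{-zQ_i/2}|\le2R\,(Q_i/2-q_i)$. By (G3),
$\PP(Y_{i1}^2>u)\le e^{-u/2}$, whence
\[
\EE(Q_i/2-q_i)=\tfrac12\EE(Y_{i1}^2-4\log n)_+\le n^{-2}.
\]
Consequently
\[
\EE|\hat L(z)-L_F(z)|^2\le n^{-1}+\{(e/4)^{m/2}+2Rn^{-2}\}^2\lesssim n^{-1}.
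\]
Finally, $\delta\le2\int|\hat L-L_F|\,d\omega_1+1/n$ by the choice of $\hat F$.
\end{proof}

\begin{theorem}[Parametric rate]
\label{thm:rootn}
If $m\ge\log^2n$, then uniformly over $\Theta_{J,\gamma}$,
\[
\EE\max_{j\le J}|\lambda_j(\hat F)-\lambda_j|^2\lesssim_\gamma n^{-1}.
\]
\end{theorem}

\begin{proof}
We may assume $R\ge2/\gamma$. For $x\in[1,2/\gamma]$, both $x^*$ and $1$ lie in
$[1/2,2/\gamma]$. This interval is a compact subset of the fixed disc
$\{|z-2/\gamma|<2/\gamma\}\subset D$. Harnack's inequality in that disc gives
$\omega_{x^*}\lesssim_\gamma\omega_1$ as measures. By
Theorem~\ref{thm:reflection},
\[
\sup_{1\le x\le2/\gamma}|\hat F(-x)-F(-x)|\lesssim_\gamma n^{-1/2}+\delta .
\]
Apply Lemmas~\ref{lem:simple} and \ref{lem:circle}.
\end{proof}

\section{Few measurements per subject}
\label{sec:few}

For smaller $m$ we estimate the first $K$ Taylor coefficients of $L_F$. For a
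power series $f=\sum_kf_kz^k$, define the submultiplicative seminorm
$\|f\|_K=\sum_{k=0}^K4^{-k}|f_k|$.

\begin{definition}[Moment estimator]
Let
\[
\tilde L(z)=\sum_{k=0}^K\frac{(-z/2)^k}{k!}\,
\frac1n\sum_{i=1}^n\prod_{j=1}^kY_{ij}^2 ,
\]
and let $\tilde F$ be a near-minimiser of $G\mapsto\|L_G-\tilde L\|_K$. The
\emph{moment estimator} of the spectrum is $\lambda(\tilde F)$.
\end{definition}

\begin{lemma}[Error of the fitted determinant]
\label{lem:moment}
The variable $\tilde\delta:=\|L_{\tilde F}-L_F\|_K$ satisfies
$\EE\tilde\delta^2\le9/n$. Moreover, for every $x\ge1$,
\[
\sup_{|z|\le x}|\tilde F(z)-F(z)|\le4(4x)^K\tilde\delta+\sum_{k>K}\frac{x^k}{k!}.
\]
\end{lemma}

\begin{proof}
The coefficients of $\tilde L$ are unbiased, because
$\EE\prod_{j\le k}Y_{ij}^2=\EE Q^k$. By H\"older's inequality and (G3),
\[
\EE\prod_{j\le k}Y_{ij}^4\le(4k-1)!!\le4^k(2k)!\le16^k(k!)^2 .
\]
The $k$th coefficient thus has variance at most $4^k/n$, and the constant
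coefficient is exact. Minkowski's inequality gives
$\EE\|\tilde L-L_F\|_K^2\le1/n$. The first claim follows from
$\tilde\delta\le2\|\tilde L-L_F\|_K+1/n$.

For $G\in\cF$ we have $\|G\|_K\le e^{1/4}$. The coefficients of $L_G$ alternate
in sign, so $\|L_G\|_K\le G(-1/4)^{-1/2}\le2/\sqrt3$. By \eqref{eq:difference},
$\|\tilde F-F\|_K\le4\tilde\delta$. This controls the coefficients of
$\tilde F-F$ up to order $K$. For $k>K$, the $k$th coefficient has modulus at
most $1/k!$.
\end{proof}

\begin{theorem}[Upper bound for every $m$]
\label{thm:few}
There is $B=B(\gamma)$ such that, uniformly over $\Theta_{J,\gamma}$,
\[
\EE\max_{j\le J}|\lambda_j(\tilde F)-\lambda_j|^2\le B^K(n^{-1}+m^{-2m}).
\]
\end{theorem}

\begin{proof}
Take $x=2/\gamma$ in Lemma~\ref{lem:moment}, and use
$\sum_{k>K}x^k/k!\le e^x(ex/K)^K$. Lemma~\ref{lem:simple} then bounds the risk by
$B^K(n^{-1}+K^{-2K})$. This is the claim if $K=m$. If $K=k_n$, then
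$(K+1)^{2K+2}>n$, so $K^{-2K}\le e^2(K+1)^2/n$, and it suffices to enlarge $B$.
\end{proof}

\section{The entire spectrum}
\label{sec:whole}

Without a gap condition the zeros of $F$ may cluster, and
Lemma~\ref{lem:simple} no longer applies. We replace it by an estimate that uses
the fact that all the zeros are real. The first step is a smoothing inequality
of Esseen's type.

\begin{lemma}[Matching points from cosine sums]
\label{lem:cosine}
Let $s_1\ge\dots\ge s_p$ and $s_1'\ge\dots\ge s_p'$ lie in $[0,1]$, and let
$M\ge1$. Suppose that $|\sum_j\cos(ts_j)-\sum_j\cos(ts_j')|\le\eta$ for
$|t|\le M$. Then
\[
\sum_j(s_j^2-s_j'^2)^2\lesssim M^{-2}\sum_j(s_j^2+s_j'^2)+M\eta .
\]
\end{lemma}

\begin{proof}
Let $W$ have density $w(v)\propto\int_{|v|}^\infty y^{-7}\sin^8(y/8)\,dy$. This
density is symmetric and unimodal. Its derivative is entire of exponential type
one, so the characteristic function $\hat w$ vanishes outside $[-1,1]$. Also,
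for $v\ge0$,
\[
|w'(v)|\lesssim(1+v)^{-7},\qquad\PP(|W|\ge v)\lesssim(1+v)^{-5}.
\]
For $0<u\le1$, define
\[
f_u(s)=\PP(|W/M|\le u)-\PP(|s+W/M|\le u).
\]
By unimodality, $0\le f_u\le1$. The second probability equals
$\pi^{-1}\int_{-M}^Mt^{-1}\sin(tu)\hat w(t/M)\cos(ts)\,dt$. Hence
\begin{equation}
\label{eq:testsum}
\Bigl|\sum_jf_u(s_j)-\sum_jf_u(s_j')\Bigr|\le M\eta .
\end{equation}
Furthermore,
\begin{align}
1-f_u(s)&\lesssim(1+Mu)^{-5}+\{1+M(s-u)\}^{-5},&&s>u,\label{eq:above}\\
f_u(s)&\lesssim(s/u)^2\{1+M(u-s)\}^{-5},&&0\le s<u.\label{eq:below}
\end{align}
The tail bound for $W$ gives \eqref{eq:above}, and it gives \eqref{eq:below} when
$s\ge u/2$. When $s<u/2$, use $f_u(0)=f_u'(0)=0$ and the bound
$|f_u''|\lesssim M^2(1+Mu)^{-7}$ on $[0,u/2]$.

For $0<a<b<1$, let $N(a,b)=\#\{j:s_j'^2\le a,\ s_j^2>b\}$ and
$u=\sqrt{(a+b)/2}$. Both lists are ordered, so $N(a,b)$ is the positive part of
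$\#\{j:s_j^2>b\}-\#\{j:s_j'^2>a\}$. By \eqref{eq:testsum},
\[
N(a,b)\le M\eta+\sum_{s_j^2>b}\{1-f_u(s_j)\}+\sum_{s_j'^2\le a}f_u(s_j').
\]
Now $\sum_j(s_j^2-s_j'^2)_+^2=2\iint_{a<b}N(a,b)\,da\,db$. Integrating first over
$b-a$ with $u$ fixed bounds this by a constant times
\[
M\eta+\sum_j\int_0^{s_j}(s_j^2-u^2)\{1-f_u(s_j)\}\,u\,du
+\sum_j\int_{s_j'}^1(u^2-s_j'^2)f_u(s_j')\,u\,du .
\]
In the first integral use \eqref{eq:above} and
$(s^2-u^2)u\le2s^2\min(u,s-u)$. In the second use \eqref{eq:below} and
$(u^2-s^2)u\le2u^2(u-s)$. Since $\int_0^\infty v(1+Mv)^{-5}dv\lesssim M^{-2}$,
the integrals are $O(s_j^2/M^2)$ and $O(s_j'^2/M^2)$. Exchanging the two lists
bounds the negative parts.
\end{proof}

\begin{theorem}[Stability of all zeros]
\label{thm:zeros}
If $F,G\in\cF$, $M\ge1$ and $\sup_{|z|\le M}|F-G|\le e^{-14M}$, then
\[
\boxed{\|\lambda(F)-\lambda(G)\|_2^2\lesssim M^{-3}.}
\]
\end{theorem}

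\begin{proof}
Replace $e^{\sigma^2z}$ by $(1+\sigma^2z/p)^p$, and keep the first $p$ factors of
the product in \eqref{eq:F}. The resulting polynomials converge in $\cF$ as
$p\to\infty$. It therefore suffices to treat finite products
$F=\prod_j(1+\lambda_jz)$ and $G=\prod_j(1+\lambda_j'z)$ with equally many
factors, under the weaker bound $2e^{-14M}$. Both lists are ordered, and zero
entries are allowed.

\paragraph{Step 1: cells of length comparable to $1/M$.}
Put
\[
\Phi(a)=\sum_{\lambda_j>1/(2M)}\log^+\frac1{M|a-\lambda_j|}.
\]
There are at most $2M$ terms, each with integral $2/M$ over $\RR$. We can
therefore choose $a_i\in[(2i-1)/M,2i/M]$ with $\Phi(a_i)\le4M$, for
$i=1,2,\dots$, stopping when $a_i>1$. Let $a_0=0$ and
$d_i=a_{i+1}-a_i\in[1/M,3/M]$. This gives $O(M)$ cells $[a_i,a_{i+1})$. Let
$\Gamma_0$ be the circle $|\zeta|=a_1$. For $i\ge1$, let $\Gamma_i$ be the circle
with diameter $[a_i,a_{i+1}]$.

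\paragraph{Step 2: a lower bound on the circles.}
Let $\zeta\in\Gamma_i$, so that $|\zeta|\ge1/M$. We bound
\[
-\log|F(-1/\zeta)|=\sum_j\log\frac{|\zeta|}{|\zeta-\lambda_j|}.
\]
The terms with $\lambda_j\le|\zeta|/2$ contribute at most
$2\sum_j\lambda_j/|\zeta|\le2M$. There are at most $2/|\zeta|$ other terms. Each
has $\lambda_j>1/(2M)$ and is at most
$\log(M|\zeta|)+\log^+\{1/(M|\zeta-\lambda_j|)\}$. The distance from $\lambda_j$
to $\Gamma_i$ is attained at $a_i$ or $a_{i+1}$, and at $a_1$ if $i=0$. These
terms thus contribute at most $2M+8M$. Hence $|F(-1/\zeta)|\ge e^{-12M}$, and
\[
\rho(\zeta):=\frac{G(-1/\zeta)}{F(-1/\zeta)}
=\prod_j\frac{\zeta-\lambda_j'}{\zeta-\lambda_j}
\]
satisfies $|\rho-1|\le2e^{-2M}<1/2$ on every $\Gamma_i$.

\paragraph{Step 3: comparison within a cell.}
By the argument principle, each cell contains equally many members of the two
lists. Thus $\lambda_j$ and $\lambda_j'$ lie in the same cell. For indices $j$ in
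cell $i$, put $s_j=\sqrt{(\lambda_j-a_i)/d_i}$, and define $s_j'$ likewise.

The function $h(\zeta)=\cos\{t\sqrt{(\zeta-a_i)/d_i}\}$ is entire, and
$|h'|\le t^2e^{|t|}/(2d_i)$ on $\Gamma_i$. The principal logarithm satisfies
$|\log\rho|\le4e^{-2M}$ there, and $\Gamma_i$ has length at most $2\pi d_i$. The
residue theorem and integration by parts give, for $|t|\le M$,
\[
\Bigl|\sum_{j\text{ in cell }i}\{\cos(ts_j')-\cos(ts_j)\}\Bigr|
=\frac1{2\pi}\Bigl|\oint_{\Gamma_i}h'\log\rho\,d\zeta\Bigr|\le2M^2e^{-M}.
\]
We have $\lambda_j-\lambda_j'=d_i(s_j^2-s_j'^2)$, $s_j^2\le M\lambda_j$ and
$s_j'^2\le M\lambda_j'$. Applying Lemma~\ref{lem:cosine} and summing over the
cells yields
\[
\sum_j(\lambda_j-\lambda_j')^2\lesssim
M^{-2}\Bigl\{M^{-1}\sum_j(\lambda_j+\lambda_j')+M^4e^{-M}\Bigr\}
\lesssim M^{-3}.\qedhere
\]
\end{proof}

\begin{corollary}[Risk for the entire spectrum]
\label{cor:whole}
Uniformly over $\Theta$, $\EE\|\lambda(\tilde F)-\lambda\|_2^2\lesssim K^{-3}$.
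If $m\ge\log^2n$, then also
$\EE\|\lambda(\hat F)-\lambda\|_2^2\lesssim(\log n)^{-3}$.
\end{corollary}

\begin{proof}
The loss is at most $2$. For each choice of $M$ below we may therefore assume
$M\ge1$, and it suffices to verify the hypothesis of Theorem~\ref{thm:zeros}
outside an event of probability $O(M^{-3})$.

For $\tilde F$, take $x=M=K/20$ in Lemma~\ref{lem:moment}. The tail sum is at
most $(e/20)^K\le\frac12e^{-14M}$. The other term exceeds $\frac12e^{-14M}$ only
if
\[
\tilde\delta>\tfrac18(K/2)^{-K}\ge\tfrac18\,2^Kn^{-1/2}.
\]
By Markov's inequality this has probability $O(4^{-K})$.

For $\hat F$, take $M=(\log n)/200$. Points with $|z-M|\le M/2$ lie in $D$, at
distance at least $1/2$ from $\partial D$. For them the Poisson kernel gives
$\omega_z\le8R^2\omega_1$, so \eqref{eq:difference} yields
$|\hat F-F|\le16R^2e^{3M}\delta$. On $|z-M|\le8M$ we have
$|\hat F-F|\le e^{9M}$. Hadamard's three-circles theorem, with centre $M$ and
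radii $M/2$, $2M$ and $8M$, gives
\[
\sup_{|z|\le M}|\hat F-F|\le4Re^{6M}\delta^{1/2}.
\]
This exceeds $e^{-14M}$ only if $\delta>n^{-1/5}/(16R^2)$. By
Lemma~\ref{lem:circle}, that event has probability $O(R^4n^{-3/5})$.
\end{proof}

\section{Lower bounds with recorded locations}
\label{sec:lower}

\subsection{Making the locations uninformative}

Let $\nu$ be a law on a Euclidean ball $\{|x|^2\le1/2\}$. Write $\lambda(\nu)$
for the ordered spectrum of $\int xx^\top d\nu$. Let $P_\nu$ be the law of
$(\langle g,x_1\rangle,\dots,\langle g,x_m\rangle)$, where $g$ is standard
Gaussian, $x_j\sim\nu$, and all these vectors are independent.

\begin{lemma}[Reduction to two laws]
\label{lem:reduction}
If $\TV(P_{\nu_+}^{\otimes n},P_{\nu_-}^{\otimes n})\le1/2$, then
$\Risk_\infty\ge\frac1{16}\|\lambda(\nu_+)-\lambda(\nu_-)\|_2^2$. If in addition
the first $J$ gaps of both spectra exceed $\gamma$, then
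$\Risk_J\ge\frac1{16}\sum_{j\le J}\{\lambda_j(\nu_+)-\lambda_j(\nu_-)\}^2$.
\end{lemma}

\begin{proof}
Since $\mu$ is non-atomic and regular, there are disjoint compact sets
$E_1,\dots,E_N$, each of measure at most $1/N$, with total measure at least
$1-1/N$. Choose continuous $b_a:E\to[0,1]$ with disjoint supports and $b_a=1$ on
$E_a$. Fix any $\sigma^2\le1/2$. Define two priors on $\Theta$ by drawing
$x_1,\dots,x_N$ independently from $\nu_\pm$ and setting
\[
x(t)=\sum_ab_a(t)x_a,\qquad C(s,t)=\langle x(s),x(t)\rangle .
\]
Thus $X_i(t)=\langle g_i,x(t)\rangle$, with independent standard Gaussian $g_i$.

Let $N\to\infty$ with $n$ and $m$ fixed. The nonzero eigenvalues of the
covariance operator are those of $\sum_a(\int b_a^2\,d\mu)\,x_ax_a^\top$. The
weights are at most $2/N$ and their sum tends to one. Hence the spectrum
converges in probability to $\lambda(\nu_\pm)$.

With probability tending to one, the $nm$ locations fall in distinct sets $E_a$.
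Given such locations, the array $(X_i(T_{ij}))$ has prior predictive law
$P_{\nu_\pm}^{\otimes n}$. The two predictive laws of $(T,Y)$ are therefore at
total variation distance at most $1/2+o(1)$, and every test between them has
average error probability at least $1/4-o(1)$.

Given an estimator, consider the test that selects the nearer of
$\lambda(\nu_+)$ and $\lambda(\nu_-)$. When this test errs, the estimate is at
least half their distance away from the correct limit spectrum. This proves the
first bound. For the second, use the first $J$ coordinates and condition each
prior on $\Theta_{J,\gamma}$, which has prior probability tending to one.
\end{proof}

\subsection{Three pairs of hypotheses}

For $r\ge3$ and $1\le k\le r$, let $\theta_k^+=2k\pi/r$ and
$\theta_k^-=(2k+1)\pi/r$. Let $c^\pm$ be the vectors $(\cos\theta_k^\pm)_k$ in
decreasing order. Then
\begin{equation}
\label{eq:grids}
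\sum_k(c_k^+)^l=\sum_k(c_k^-)^l\quad(0\le l<r),
\qquad \|c^+-c^-\|_2^2\gtrsim1/r .
\end{equation}
The first statement holds because a trigonometric polynomial of degree less than
$r$ has the same average on the two grids. For the second, a positive proportion
of the $\theta_k^+$ lie in $[\pi/4,3\pi/4]$, and the cosine of each of these is
at distance $\gtrsim1/r$ from every entry of $c^-$.

\begin{theorem}[Minimax lower bounds]
\label{thm:lower}
There is $c=c(J)>0$ such that $\Risk_J\ge c\{n^{-1}+(c/m)^{2m}\}$. Moreover,
$\Risk_\infty\gtrsim\min(m,\log n)^{-3}$.
\end{theorem}

\begin{proof}
Put $q=(J+1)^{-2}$, so that $\gamma\le q/2$. Mass assigned to a pair $\{v,-v\}$
is always split equally between its two points. In each step we apply
Lemma~\ref{lem:reduction}.

\paragraph{Step 1: a change of scale.}
Let $\nu_+$ give mass $2kq$ to $\{\pm e_k/\sqrt2\}$ for $k\le J$, and the
remaining mass to $0$. Its spectrum is $(Jq,\dots,q)$. Let $\nu_-$ be its image
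under multiplication by $1-c/\sqrt n$. This amounts to rescaling $n$ standard
Gaussian vectors in $\RR^J$, so the Kullback--Leibler divergence between the
product laws is $O(Jc^2)$. For small $c$, Pinsker's inequality gives
$\Risk_J\gtrsim_J1/n$.

\paragraph{Step 2: a cycle and its twist.}
Let $r=m+1$. In $\RR^r$, put $v_i=e_i+e_{i+1}$ for $i<r$. Put $v_r=e_r+e_1$
under the hypothesis $+$, and $v_r=e_r-e_1$ under the hypothesis $-$. Let
$\nu_\pm$ give mass $1/r$ to each pair $\{v_i/2,-v_i/2\}$.

We claim that $P_{\nu_+}=P_{\nu_-}$. Condition on the indices of the $m$ sampled
pairs. Some index $i$ is missing. If $i=r$, the two conditional laws coincide. If
$i<r$, reverse the signs of $e_1,\dots,e_i$. This orthogonal map preserves every
pair with index other than $i$ and $r$, and it exchanges the two versions of
$v_r$. The claim follows from the orthogonal invariance of $g$.

The second-moment matrices are $S_\pm=(2I+A_\pm)/(4r)$, where $A_\pm$ is the
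adjacency matrix of the $r$-cycle with weight $\pm1$ on the edge $\{r,1\}$. Their
eigenvalues are $(1+c_k^\pm)/(2r)$. By \eqref{eq:grids},
$\Risk_\infty\gtrsim m^{-3}$.

To obtain gaps, adjoin orthonormal directions $e_2',\dots,e_J'$. Start from
$q\nu_\pm$, and add mass $2q$ on $\{\pm e_1/\sqrt2\}$ and mass $2kq$ on
$\{\pm e_k'/\sqrt2\}$ for $2\le k\le J$. Put the remaining mass at $0$. The same
sign reversal shows that the two laws of the observations agree. The spectra
consist of $Jq,\dots,2q$ and the eigenvalues of $q(S_\pm+e_1e_1^\top)$. Since
$\|S_\pm\|_{\mathrm{op}}\le1/3$, the largest of the latter lies in $[q,4q/3]$,
and the others are at most $q/3$. The first $J$ gaps are thus at least
$2q/3>\gamma$.

Expand the characteristic polynomials of $S_\pm+e_1e_1^\top$ over permutations.
Only the two permutations that run around the whole cycle depend on the sign.
The polynomials therefore differ by a constant of modulus $4(4r)^{-r}$. Their
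roots lie in $[0,4/3]$, where their derivatives are bounded by $r(4/3)^{r-1}$. By
the mean value theorem, the two values of $\lambda_J$ differ by at least
\[
\frac{4q\,(4r)^{-r}}{r(4/3)^{r-1}}\ge(c/m)^m .
\]
Hence $\Risk_J\gtrsim(c/m)^{2m}$.

\paragraph{Step 3: two ellipsoids.}
Let $r=\lceil\log_2n\rceil+2$ and
$\Lambda_\pm=I+\frac14\operatorname{diag}(c^\pm)$. Let $\nu_\pm$ be the law of
$\frac12\Lambda_\pm^{1/2}U$, with $U$ uniform on the unit sphere of $\RR^r$. The
second-moment matrices are $\Lambda_\pm/(4r)$. By \eqref{eq:grids}, their spectra
are at squared distance $\gtrsim r^{-3}$.

Given $g$, the variables $\langle g,x_j\rangle$ are i.i.d.\ copies of
$\frac12(g^\top\Lambda_\pm g)^{1/2}U_1$. Thus $P_{\nu_\pm}$ is the image, under a
common Markov kernel, of the law of
\[
g^\top\Lambda_\pm g=|g|^2(1+V_\pm),\qquad
V_\pm=\frac{\sum_kc_k^\pm g_k^2}{4|g|^2}\in[-\tfrac14,\tfrac14].
\]
By \eqref{eq:grids}, the variables $\sum_kc_k^\pm g_k^2$ have the same cumulants,
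and hence the same moments, of orders less than $r$. Since $V_\pm$ is independent
of $|g|$, it follows that $\EE V_+^l=\EE V_-^l$ for $l<r$.

Let $\varphi_v$ be the density of $N(0,(1+v)I_r)$, and let
$p_\pm=\EE\varphi_{V_\pm}$. The squared norm of a vector with density $p_\pm$ has
the law of $g^\top\Lambda_\pm g$. A Gaussian integral gives
\[
\int\frac{\varphi_v\varphi_{v'}}{\varphi_0}=(1-vv')^{-r/2}
=\sum_{l\ge0}\beta_l(vv')^l,\qquad0\le\beta_l\le2^{l+r/2}.
\]
Therefore
\[
\int\frac{(p_+-p_-)^2}{\varphi_0}
=\sum_{l\ge r}\beta_l(\EE V_+^l-\EE V_-^l)^2
\le4\cdot2^{r/2}\sum_{l\ge r}8^{-l}\le5\cdot4^{-r}.
\]
By the Cauchy--Schwarz inequality,
$\TV(P_{\nu_+},P_{\nu_-})\le2^{1-r}\le1/(2n)$ for every $m$. Hence
$\Risk_\infty\gtrsim(\log n)^{-3}$.
\end{proof}

\begin{remark}[The role of Gaussianity and centring]
\label{rem:assumptions}
Let $\mu$ be uniform on the circle, let $U\sim\mu$, and let $S$ be a random sign.
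The non-Gaussian processes $\cos(t-U)$ and $S\cos t$ give the same law of $Y$ for
every $m$. Their spectra are $(\frac14,\frac14)$ and $(\frac12,0)$.

Next consider the uncentred Gaussian process $(a+\sqrt{1-a^2}\,\xi)\cos t$, with
$\xi\sim N(0,1)$. Its nonzero eigenvalue is $(1-a^2)/2$. Replacing $a$ by $aS$
leaves the law of $Y$ unchanged. The $\chi^2$ divergence of
$aS+\sqrt{1-a^2}\,\xi$ from $\xi$ has the Hermite expansion
$\sum_{k\ge4}a^{2k}\{\EE\,\mathrm{He}_k(S)\}^2/k!=O(a^8)$. Taking $a=cn^{-1/8}$
shows that, with an unknown mean, every estimator based on $Y$ alone has
worst-case squared risk $\gtrsim n^{-1/2}$.
\end{remark}

\subsection*{Logical status of the main results}

Theorems~\ref{thm:reflection} and \ref{thm:zeros} are deterministic statements
about entire functions. The statistical upper bounds use
Assumption~\ref{ass:main} and, for the leading eigenvalues, the gap condition.
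The lower bounds remain true when $\sigma^2\le1/2$ is known, including
$\sigma^2=0$. On a manifold they remain true over $C^\infty$ covariances, since
the functions $b_a$ can be chosen smooth. They are not asserted over classes with
a fixed bound on derivatives, where locations are informative.

\section{Discussion}
\label{sec:discussion}

\paragraph{Related literature.}
Formula \eqref{eq:F}, and the fact that the law of a Gaussian quadratic form
determines its weights, are classical. So is the use of harmonic majorants in
analytic continuation \cite{Ransford}. Kong and Valiant \cite{KV} estimate the
spectrum of a covariance matrix through its power sums, from complete vectors
with labelled coordinates. Fitting estimated moments by an admissible model, and
bounding a $\chi^2$ divergence through matched moments, follow ideas used for
Gaussian mixtures by Wu and Yang \cite{WY}. Chebyshev-type spectra with equal
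moments, and their realisation by cycle graphs, appear in \cite{KV,JMSS}. A
change of regime at logarithmically many measurements per subject is also known
for binomial mixtures \cite{VKVK}. Finally, writing
$X(t)=\langle g,x(t)\rangle$ turns our data into samples from one-dimensional
projections in unobserved directions. Panaretos \cite{Panaretos} studies the
related problem of planar projections of a three-dimensional density.

\paragraph{What the paper establishes.}
In dimension at least two, exact equivariance leaves only constant estimates of
the covariance surface. Exact invariance, by contrast, is compatible with minimax
estimation of its eigenvalues. For separated leading eigenvalues, the parametric
exponent is reached at $(\frac12+o(1))\log n/\log\log n$ measurements per
subject, and $\log^2n$ measurements give the parametric rate itself.

\paragraph{Open questions.}
Two points remain unsettled when $k_n<m<\log^2n$. In that range our bounds on
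$\Risk_J$ differ by a factor $\exp\{O(\log n/\log\log n)\}$, so we have not found
the smallest $m$ for which $\Risk_J\asymp1/n$. Our bounds on $\Risk_\infty$
differ there by a factor of at most $O\{(\log\log n)^3\}$. It would also be
useful to know whether the lower bound of Remark~\ref{rem:assumptions} for an
unknown mean can be attained.

\end{document}
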